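# Necessary and Sufficient Conditions for Chaos of Discrete-time Linear Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_K$ be nonsingular real $d\times d$ matrices. A switching law for $x_n\in\{S_1,\dots,S_K\}x_{n-1}$ is chaotic if every nonzero trajectory satisfies $\liminf\|x_n\|=0$ and $\limsup\|x_n\|=\infty$. Dai, Huang, Huang and Xiao proved that such laws are residual when one product of the matrices is contracting and another is expanding. We give a necessary and sufficient condition. If the lower spectral radius differs from $1$, which excludes only a nowhere dense null set of tuples, the condition is that some product is contracting and no nonzero closed backward invariant cone has bounded gain. At the value $1$, a covering property replaces the contracting product. Outside a nowhere dense family of finite matrix sets (in the Hausdorff metric, so that $K$ may vary), the condition reduces to an inequality for the eigenvalues of two products. No test by polynomial inequalities on finitely many products is exact for all triples of $3\times3$ matrices. We also give explicit criteria for planar systems that preserve area or contain an irrational rotation.

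## 1. Introduction

A single linear map of $\mathbb R^d$ has simple dynamics. Switching among several linear maps can make any two trajectories approach and separate infinitely often, as in the chaos of Li and Yorke [10]. The problem of recognizing chaos from the subsystems was raised by Shorten et al. [11], and sufficient conditions were proposed in [7, 8]. Here we characterize the systems of nonsingular matrices that are chaotic in the sense of [7].

### 1.1. Basic concepts

Let $d,K\ge2$ and $\mathcal S=\{S_1,\dots,S_K\}\subset\mathrm{GL}(d,\mathbb R)$. We study the system
$$x_n\in\{S_1,\dots,S_K\}x_{n-1},\qquad x_0\in\mathbb R^d,\ n\ge1.\tag{1.1}$$
The space $\Sigma=\{1,\dots,K\}^{\mathbb N}$ of switching laws carries the product topology. For a word $w=(l_1,\dots,l_n)$ put $|w|=n$ and $S_w=S_{l_n}\cdots S_{l_1}$. The empty word gives the identity, and $S_{uv}=S_vS_u$. We write $\sigma|n$ for the prefix of length $n$ of $\sigma$, and $[w]$ for the set of laws beginning with $w$. Norms are Euclidean, and $\|A\|_{\rm co}=\min_{\|x\|=1}\|Ax\|$. The *lower spectral radius* is
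$$\check\rho=\inf_{|w|\ge1}\|S_w\|^{1/|w|}.$$
Thus $\check\rho<1$ means that there is a *contracting word*, one with $\|S_w\|<1$.

**Definition 1.1** ([7]). A law $\sigma$ is *chaotic* if, for every $x\ne0$,
$$\liminf_{n\to\infty}\|S_{\sigma|n}x\|=0\quad\text{and}\quad\limsup_{n\to\infty}\|S_{\sigma|n}x\|=\infty .$$
System (1.1) is *chaotic* if the set of these laws is residual in $\Sigma$.

The main theorem of [7] says that (1.1) is chaotic if there are words $u,v$ with
$$\|S_u\|<1<\|S_v\|_{\rm co}.\tag{1.2}$$
The word $v$ expands all states at the same moment. Definition 1.1 lets the moment depend on the state, and the following notions account for this.

**Definition 1.2.**

1. A word $w$ is *$\varepsilon$-sweeping* if for each unit vector $x$ some prefix $u$ of $w$ satisfies $\|S_ux\|<\varepsilon$. The system is *sweeping* if it has such a word for every $\varepsilon>0$.
2. A *tame cone* is a nonempty closed set $Z\subset\mathbb R^d$, invariant under multiplication by real scalars and under $S_1^{-1},\dots,S_K^{-1}$, for which there is a constant $C$ with
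$$\|z\|\le C\|S_w^{-1}z\|\qquad\text{for all }z\in Z\text{ and all words }w.$$

A tame cone need not be convex. A trajectory that ends in it has grown by a factor of at most $C$.

We list eigenvalues and singular values in **increasing** order: $|\lambda_1|\le\dots\le|\lambda_d|$ and $s_1\le\dots\le s_d$.

**Definition 1.3.** Let $1\le k<d$.

1. A matrix is *$k$-elliptic* if $\lambda_k,\lambda_{k+1}$ are a nonreal conjugate pair and no other eigenvalue, counted with multiplicity, has their modulus. It is *irrationally $k$-elliptic* if also $\arg\lambda_k\notin\pi\mathbb Q$. We apply the same terms to a word $w$ when they apply to $S_w$.
2. Following [4], with the reverse indexing, $\mathcal S$ is *$k$-dominated* if there are $c>0$ and $\tau>1$ such that $s_{k+1}(S_w)\ge c\tau^{|w|}s_k(S_w)$ for all $w$.

Every system counts as $d$-dominated. We write $m=m(\mathcal S)$ for the least $k$ such that $\mathcal S$ is $k$-dominated.

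### 1.2. Main statements

**Theorem 1.4.** *For System (1.1) the following are equivalent:*

1. *it is chaotic;*
2. *it has at least one chaotic law;*
3. *it is sweeping and its only tame cone is $\{0\}$.*

*The system is sweeping if $\check\rho<1$ and is not sweeping if $\check\rho>1$. Hence, if $\check\rho\neq1$, it is chaotic if and only if it has a contracting word and no nonzero tame cone. The tuples with $\check\rho=1$ form a nowhere dense Lebesgue null subset of $\mathrm{GL}(d,\mathbb R)^K$.*

Tame cones can be ruled out without any expanding word.

**Theorem 1.5.** *Suppose that (1.1) has a contracting word, and a word $v$ such that $S_v$ has exactly $p<d$ eigenvalues in the closed unit disc, counted with multiplicity. Suppose that for each $1\le k\le p$ there is an irrationally $k$-elliptic word and the family $\wedge^kS_1,\dots,\wedge^kS_K$ is irreducible. Then (1.1) is chaotic.*

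The case $p=0$ is the theorem of [7]. Indeed, by Gelfand's formula, (1.2) can be satisfied exactly when $|\lambda_d(S_u)|<1<|\lambda_1(S_v)|$ for some words $u,v$. We show that replacing $\lambda_1$ by $\lambda_m$ gives a condition that is generically exact.

Let $\mathcal F_d$ be the space of finite subsets of $\mathrm{GL}(d,\mathbb R)$ with at least two elements, with the Hausdorff metric. Let $\mathcal U_{d,K}$ be the set of $K$-tuples that have a $k$-elliptic word for every $1\le k<m$. This set is open (see Section 3).

**Theorem 1.6.** *The equivalence*
$$\text{(1.1) is chaotic}\iff |\lambda_d(S_u)|<1<|\lambda_m(S_v)|\ \text{ for some words }u,v\tag{1.3}$$
*holds*

1. *on $\mathcal F_d$, outside a nowhere dense set;*
2. *for each fixed $K$, on $\mathcal U_{d,K}$, outside a nowhere dense Lebesgue null set;*
3. *for each fixed $K$, on the $K$-tuples of $2\times2$ matrices with positive determinants, outside a nowhere dense set.*

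The use of $m$ parallels the work of Bochi and Morris [5], where the first index of domination at the other end of the spectrum governs the lower spectral radius.

The follow-up paper [8, Theorem 1.3] states a second sufficient condition, for planar systems containing an irrational rotation. Theorem 4.2 below determines exactly which of these systems are chaotic. It shows that the statement in [8] needs a further hypothesis.

### 1.3. Outline

Section 2 treats the two halves of Definition 1.1 separately and proves Theorem 1.4. Theorems 1.5 and 1.6 are proved in Section 3. Section 4 shows that the exceptions in Theorems 1.4 and 1.6 are needed, and settles two planar classes completely.

## 2. Proximal laws and bounded trajectories

### 2.1. Proximal laws

Call $\sigma$ *proximal* if $\liminf_n\|S_{\sigma|n}x\|=0$ for every $x$. The first lemma adapts the category argument of [7, Section 3].

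**Lemma 2.1.** *If (1.1) is sweeping, the proximal laws form a dense $G_\delta$ set. Otherwise there are none.*

*Proof.* Let $U_\varepsilon$ be the set of laws $\sigma$ such that each unit vector $x$ satisfies $\|S_{\sigma|n}x\|<\varepsilon$ for some $n\ge0$. A nonzero trajectory never reaches $0$, so its norm has lower limit $0$ exactly when it has infimum $0$. The set of proximal laws is therefore $\bigcap_jU_{1/j}$.

By compactness of the unit sphere, $U_\varepsilon$ is the union of the cylinders $[w]$ over all $\varepsilon$-sweeping words $w$. So it is open, and it is empty for small $\varepsilon$ if the system is not sweeping. If $u$ is any word and $w$ is $(\varepsilon/\|S_u\|)$-sweeping, then $uw$ is $\varepsilon$-sweeping. For a sweeping system each $U_\varepsilon$ is thus dense, and Baire's theorem applies. ∎

The next lemma is in the spirit of Izobov's theorem on the lower exponent of almost every solution of a linear system [9].

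**Lemma 2.2.** *If $n_1<n_2<\cdots$ and $\sum_j\|S_{\sigma|n_j}\|^{-1}<\infty$, then some $x$ satisfies $\|S_{\sigma|n_j}x\|>1$ for all large $j$.*

*Proof.* Every matrix $A$ has a unit vector $e$ with $\|Ax\|\ge\|A\|\,|\langle x,e\rangle|$ for all $x$. Hence $\{x:\|x\|\le1,\ \|Ax\|\le1\}$ has volume at most $2^d/\|A\|$. By the Borel–Cantelli lemma, almost every $x$ in the unit ball has the stated property. ∎

### 2.2. Bounded trajectories and tame cones

Define the subspace $B(\sigma)$ and the integer $b$ by
$$B(\sigma)=\Big\{x:\sup_n\|S_{\sigma|n}x\|<\infty\Big\},\qquad b=b(\mathcal S)=\min_{\sigma\in\Sigma}\dim B(\sigma).$$
For every word $w$,
$$B(w\sigma)=S_w^{-1}B(\sigma).\tag{2.1}$$

**Proposition 2.3.** *The set $G=\{\sigma:\dim B(\sigma)=b\}$ is a dense $G_\delta$ set. Moreover, $b$ is the largest dimension of a linear subspace contained in a tame cone.*

*Proof.* For integers $j,C\ge1$, let $\Lambda_{j,C}$ consist of the laws $\sigma$ for which some $j$-dimensional subspace $E$ satisfies
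$$\|S_{\sigma|n}x\|\le C\|x\|\qquad\text{for all }x\in E,\ n\ge0.\tag{2.2}$$
This set is closed, because the Grassmannian is compact. Also $\{\sigma:\dim B(\sigma)\ge j\}=\bigcup_C\Lambda_{j,C}$. So $G$, the complement of $\bigcup_C\Lambda_{b+1,C}$, is a $G_\delta$ set. It is nonempty and, by (2.1), stable under adding prefixes. Hence it is dense.

We next construct a tame cone containing a $b$-dimensional subspace. We may assume $b\ge1$. Since $\Sigma=\bigcup_C\Lambda_{b,C}$, Baire's theorem gives a word $u$ and an integer $C_0$ with $[u]\subset\Lambda_{b,C_0}$. Fix an integer $C\ge C_0\|S_u^{-1}\|$. If $E$ satisfies (2.2) for $u\sigma$ with constant $C_0$, then $S_uE$ satisfies it for $\sigma$ with constant $C$. Thus $\Lambda_{b,C}=\Sigma$. For $\sigma\in G$, the subspace in (2.2) can only be $B(\sigma)$.

Let $Z$ be the closure of $\bigcup_{\sigma\in G}B(\sigma)$. By (2.1), it is invariant under the inverses of the generators. If $\sigma\in G$ and $z\in B(\sigma)$, then $w\sigma\in G$ and $S_w^{-1}z\in B(w\sigma)$. Applying (2.2) to $w\sigma$ at time $|w|$ gives $\|z\|\le C\|S_w^{-1}z\|$. This inequality passes to the closure, so $Z$ is tame.

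Conversely, let $E$ be a subspace of a tame cone $Z$ with constant $C$, and let $\sigma$ be any law. Put $E_N=S_{\sigma|N}^{-1}E$. For $x\in E_N$ and $n\le N$, the vector $S_{\sigma|n}x$ lies in $Z$ by backward invariance. Hence $\|S_{\sigma|n}x\|\le C\|x\|$. Any limit point of $(E_N)$ in the Grassmannian is therefore contained in $B(\sigma)$. This gives $\dim E\le b$. ∎

*Proof of Theorem 1.4.* A law $\sigma$ is chaotic exactly when it is proximal and $B(\sigma)=\{0\}$. A nonzero tame cone contains a line, so by Proposition 2.3 the only tame cone is $\{0\}$ exactly when $b=0$. Lemma 2.1 and Proposition 2.3 now give (2)⇒(3)⇒(1), and (1)⇒(2) is Baire's theorem.

If $\check\rho<1$, high powers of a contracting word are $\varepsilon$-sweeping. If $\check\rho>1$, then $\|S_{\sigma|n}\|\ge\check\rho^{\,n}$ for all $\sigma$ and $n$. By Lemma 2.2 no law is proximal, so the system is not sweeping.

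Finally, $\check\rho$ is positive and upper semicontinuous, and $\check\rho(t\mathcal S)=t\check\rho(\mathcal S)$ for $t>0$. The Borel set $\{\check\rho=1\}$ meets each ray in at most one point, so it is null. It lies in the boundary of the open set $\{\check\rho<1\}$, so it is nowhere dense. This last argument also works in $\mathcal F_d$. ∎

**Remark 2.4.** For entrywise nonnegative matrices the restriction $\check\rho\ne1$ is unnecessary. In that case $\|S_w(1,\dots,1)^T\|\ge\|S_w\|$, so a sweeping system has a contracting word.

## 3. Elliptic words and chaotic behavior

In this section "near" refers to the Hausdorff metric. If $\mathcal S'$ is near $\mathcal S$, then each fixed product of $\mathcal S$ is approximated by a product of $\mathcal S'$.

Domination at a given index is an open property ([4, Theorem B]; see also [5, Section 1.3]). So is the existence of a $k$-elliptic word. Such a word excludes $k$-domination, since $s_j(A^n)^{1/n}\to|\lambda_j(A)|$. Consequently $m$ is constant near any system that has $k$-elliptic words for all $k<m$, and $\mathcal U_{d,K}$ is open.

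Call $\mathcal S$ *Zariski dense* if no nonzero polynomial in the matrix entries vanishes on all products $S_w$. The representation $\wedge^k$ of $\mathrm{GL}(d,\mathbb R)$ is absolutely irreducible. For a Zariski dense system, Burnside's theorem therefore shows that finitely many of the $\wedge^kS_w$ span $\mathrm{End}(\wedge^k\mathbb R^d)$. In particular, the $k$-th exterior powers remain irreducible for nearby systems. We recall why Zariski density is typical.

**Lemma 3.1.** *Lebesgue almost every pair $(A,A')$ is Zariski dense.*

*Proof.* For $n\in\mathbb Z^d\setminus\{0\}$, take the product of $\lambda_1^{n_1}\cdots\lambda_d^{n_d}-1$ over all orderings of the eigenvalues. This is a rational function of $A$, and it is nonzero at a diagonal matrix of distinct primes. So almost every $A$ has multiplicatively independent eigenvalues. Work in a complex eigenbasis of such an $A$. For almost every $A'$, all entries of $A'$ and of $A'^{-1}$ are nonzero.

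The Zariski closure in $\mathrm{GL}(d,\mathbb C)$ of the generated semigroup is a group, and it contains the diagonal torus. Its Lie algebra is therefore spanned by matrix units $E_{ij}$, including all $E_{ii}$. It also contains $A'E_{11}A'^{-1}$, which has no zero entry. Hence it contains every $E_{ij}$, and the group is $\mathrm{GL}(d,\mathbb C)$. ∎

### 3.1. Excluding tame cones

The key step is that an elliptic word enlarges a subspace inside a tame cone.

**Lemma 3.2.** *Let $\mathcal S$ have an irrationally $k$-elliptic word $w$.*

1. *If $\wedge^kS_1,\dots,\wedge^kS_K$ is irreducible, then $b(\mathcal S)\ne k$.*
2. *If $\mathcal S$ is Zariski dense, then $b(\mathcal S')\neq k$ for all $\mathcal S'$ near $\mathcal S$.*

*Proof.* (1) Let $F$ be the real spectral subspace of $S_w$ for $\lambda_1,\dots,\lambda_{k-1}$, and $H$ the plane for $\lambda_k,\lambda_{k+1}$. Let $f$ be the exterior product of a basis of $F$, with $f=1$ if $k=1$. Put $T_v=\wedge^kS_v^{-1}$.

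The operator $T_w$ has exactly two eigenvalues of maximal modulus $r$. They are $(\lambda_1\cdots\lambda_k)^{-1}$ and its conjugate, and their real spectral plane is $W=f\wedge H$. Let $\Pi$ be the spectral projection onto $W$. Give $W$ an inner product in which $R=r^{-1}T_w|_W$ is a rotation. Its angle is $\pm\arg\lambda_k$ modulo $\pi$. Choosing $n_j\to\infty$ with $R^{n_j}\to I$, we get
$$r^{-n_j}T_w^{n_j}\to\Pi.\tag{3.1}$$

Suppose $b=k$. By Proposition 2.3, some tame cone $Z$ contains a $k$-dimensional subspace. Put
$$M=\{x_1\wedge\dots\wedge x_k:\ \operatorname{span}(x_1,\dots,x_k)\subset Z\}.$$
This set is closed, differs from $\{0\}$, and is invariant under scalars and all $T_v$. By irreducibility it spans $\wedge^k\mathbb R^d$, so $\Pi M\ne\{0\}$. By (3.1), $\Pi M\subset M$. The lines in $M\cap W$ thus form a nonempty closed subset $X$ of the projective line $\mathbb P(W)$. This set is invariant under $R$, and under each map $\Pi T_v|_W$ that is invertible.

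Moreover,
$$X\ne\mathbb P(W).\tag{3.2}$$
Otherwise $Z$ would contain $F+\mathbb Rh$ for every $h\in H$. It would then contain the $(k+1)$-dimensional space $F\oplus H$, contrary to Proposition 2.3.

So far irrationality has not been used. It makes every orbit of $R$ dense in $\mathbb P(W)$, which contradicts (3.2).

(2) For $g\in\mathrm{GL}(d,\mathbb R)$ put $L(g)=\Pi(\wedge^kg^{-1})|_W$. This map is invertible and is not a similarity exactly when
$$\det L(g)\cdot\big(\|L(g)\|_{\rm HS}^4-4(\det L(g))^2\big)\ne0,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The left side is a polynomial in $g$ divided by a power of $\det g$. It is not identically zero, since $g$ may fix $F$ pointwise and act on $H$ by any invertible map. By Zariski density it is nonzero at some $S_v$. Put $L=L(S_v)$.

Give the circle $\mathbb P(W)$ the angle metric. The diffeomorphism induced by $L^{-1}$ is not an isometry, and $R$ is an irrational rotation. Hence there are $\delta>0$ and $n\in\mathbb N$ such that:

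- the derivative of $L^{-1}$ has modulus greater than $1$ on a closed arc $J$ of length $2\delta$;
- for every $\xi$, the points $R^j\xi$, $0\le j\le n$, cut the circle into arcs shorter than $\delta$, and so do the points $R^{-j}\xi$.

The plane $W$, the projection $\Pi$ and the inner product up to scale depend continuously on $S_w$. So both properties hold for the corresponding maps of a nearby system $\mathcal S'$, which we again denote by $R$ and $L$. Irreducibility also persists.

If $b(\mathcal S')=k$, the argument leading to (3.2) gives a nonempty proper closed set $X$ invariant under $R$ and $L$. Let $I$ be a longest arc of its complement. Then $I$ is shorter than $\delta$. Some $R^{-j}I$ with $0\le j\le n$ starts in the first half of $J$, and so lies in $J$. Now $L^{-1}R^{-j}I$ is longer than $I$ and is disjoint from $X$, a contradiction. ∎

The last paragraph is the familiar longest-gap argument for minimality of circle actions.

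*Proof of Theorem 1.5.* The space $B(vvv\cdots)$ is invariant under $S_v$, and the powers of $S_v$ are bounded on it. Hence
$$b\le\#\{j:|\lambda_j(S_v)|\le1\}\qquad\text{for every nonempty word }v.\tag{3.3}$$
So $b\le p$, and Lemma 3.2(1) excludes the values $1,\dots,p$. Thus $b=0$. Apply Proposition 2.3 and Theorem 1.4. ∎

### 3.2. The two-word criterion

The following comparison goes back to Abels, Margulis and Soifer [1] and Benoist [3]. We give a proof because we need it for all nearby systems.

**Lemma 3.3.** *Let $\mathcal S$ be Zariski dense. Every $\mathcal S'$ near $\mathcal S$ has a finite set $\Phi$ of products and a constant $C\ge1$ with the following property. For each $g\in\mathrm{GL}(d,\mathbb R)$, some $A\in\Phi$ satisfies*
$$C^{-1}s_j(g)\le|\lambda_j(Ag)|\le Cs_j(g)\qquad(1\le j\le d).$$

*Proof.* Let $X_j\in\mathrm{End}(\wedge^j\mathbb R^d)$ have norm $1$, for $1\le j\le d$. Each polynomial $A\mapsto\operatorname{tr}((\wedge^jA)X_j)$ is nonzero, because the $\wedge^jA$ span the endomorphism algebra. Their product is therefore nonzero at some $S_w$. The tuples $(X_j)$ form a compact set. So there are $c>0$ and a finite set of products such that, for each tuple, one of these products $A$ satisfies $|\operatorname{tr}((\wedge^jA)X_j)|\ge2c$ for all $j$. For $\mathcal S'$ near $\mathcal S$, the same holds with lower bound $c$ for a set $\Phi$ of nearby products.

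Take $X_j=\wedge^jg/\|\wedge^jg\|$. The spectral radius of $\wedge^j(Ag)$ then lies between $2^{-d}c\|\wedge^jg\|$ and $\|A\|^j\|\wedge^jg\|$. This spectral radius is the product of the $j$ largest eigenvalue moduli of $Ag$, while $\|\wedge^jg\|$ is the product of the $j$ largest singular values of $g$. Dividing the estimates for consecutive $j$ gives the claim. ∎

**Lemma 3.4.** *Suppose that $\mathcal S$ has the comparison property in Lemma 3.3, and that $|\lambda_m(S_w)|\le1$ for all words $w$. Then $b\ge m$.*

*Proof.* The comparison gives $s_m(S_w)\le C$ for all $w$. If $m=d$, all products are bounded and $b=d$.

Let $m<d$, fix $\sigma$, and put $A_n=S_{\sigma|n}$. By [4, Theorem A], an $m$-dominated system has a dominated splitting over the two-sided shift. In particular there is a splitting $\mathbb R^d=E\oplus F$ with $\dim E=m$ such that the angle between $A_nE$ and $A_nF$ is bounded below, and $\|A_n|_E\|\le\|A_n|_F\|_{\rm co}$ for large $n$.

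Choose a unit vector $e_n\in E$ with $\|A_ne_n\|=\|A_n|_E\|$. The angle bound gives $c>0$, independent of $n$, such that for large $n$
$$\|A_nx\|\ge c\|A_n|_E\|\,\|x\|\qquad(x\in\mathbb Re_n\oplus F).$$
The space $\mathbb Re_n\oplus F$ has dimension $d-m+1$, so the min–max principle yields $c\|A_n|_E\|\le s_m(A_n)\le C$. Thus $E\subset B(\sigma)$. ∎

The next lemma is a form of the dichotomy of Bonatti, Díaz and Pujals [6] between domination and nonreal eigenvalues. The proof uses the same type of perturbation along a periodic orbit.

**Lemma 3.5.** *Let $\mathcal S$ be Zariski dense and not $k$-dominated, and let $\varepsilon>0$. Then some product of matrices, each within $\varepsilon$ of a member of $\mathcal S$, is irrationally $k$-elliptic.*

*Proof.* Fix a small $\eta>0$, and take $C$ from Lemma 3.3. Some nonempty word $w$ satisfies $s_{k+1}(S_w)/s_k(S_w)<C^{-2}e^{\eta|w|}$. By Lemma 3.3, some product of length $n\ge|w|$ has $|\lambda_{k+1}/\lambda_k|<e^{\eta n}$.

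An arbitrarily small change of its last factor puts the arguments of all its eigenvalues in $\pi\mathbb Q$ and preserves this inequality. A suitable power is then a product $A_N\cdots A_1$ with eigenvalues $0<\mu_1\le\dots\le\mu_d$ and $\mu_{k+1}/\mu_k<e^{\eta N}$.

Choose an orthogonal $Q_0$ such that $Q_0^TA_N\cdots A_1Q_0$ is upper triangular with diagonal $(\mu_1,\dots,\mu_d)$, and put $Q_N=Q_0$. Successive QR factorizations give orthogonal $Q_1,\dots,Q_{N-1}$ such that $Q_j^TA_jQ_{j-1}$ is upper triangular for $j<N$. The same then holds for $j=N$.

Let $D$ be diagonal, with $k$-th entry $(\mu_{k+1}/\mu_k)^{1/N}$ and all other diagonal entries $1$. Replace each $A_j$ by $Q_jDQ_j^TA_j$. This moves $A_j$ by at most $(e^\eta-1)\|A_j\|$. In the basis $Q_0$, the new product is triangular with the same diagonal as before, except that $\mu_k$ has become $\mu=\mu_{k+1}$.

One more arbitrarily small change of the product, absorbed in its last factor, finishes the construction. First decrease the first $k-1$ diagonal entries and increase the last $d-k-1$. Then make the entry $a$ in position $(k,k+1)$ nonzero, and put $-t^2/a$ in position $(k+1,k)$. The middle block now has eigenvalues $\mu\pm\mathrm it$. Take $t>0$ sufficiently small with $\arg(\mu+\mathrm it)\notin\pi\mathbb Q$. For small $\eta$, every factor is within $\varepsilon$ of $\mathcal S$. ∎

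*Proof of Theorem 1.6.* Call $\mathcal S$ *good* if it is Zariski dense and has an irrationally $k$-elliptic word for each $1\le k<m$. Consider any system sufficiently near a good one. It has the same value of $m$.

If some word satisfies $|\lambda_m(S_v)|>1$, then $b<m$ by (3.3), and Lemma 3.2(2) gives $b=0$. If there is no such word, Lemmas 3.3 and 3.4 give $b\ge m\ge1$. Also, $\check\rho<1$ exactly when $|\lambda_d(S_u)|<1$ for some $u$. By Proposition 2.3 and Theorem 1.4, the equivalence (1.3) holds near every good system, wherever $\check\rho\ne1$. The set $\{\check\rho=1\}$ is nowhere dense, and for fixed $K$ it is null. It remains to find enough good systems.

(1) Let $\mathcal V\subset\mathcal F_d$ be open and nonempty. Since domination is open, $m$ is constant near a point where it attains its minimum on $\mathcal V$. So we may assume that $m$ is constant on $\mathcal V$. Take a member of $\mathcal V$ and, using Lemma 3.1, adjoin a Zariski dense pair close to one of its matrices. Then adjoin the factors given by Lemma 3.5 for each $k<m$, with $\varepsilon$ so small that the set stays in $\mathcal V$. The resulting system is good. Thus good systems are dense in $\mathcal F_d$.

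(2) Fix a word $w$ and a root of unity $\zeta\ne1$. The expression $\prod_{i\ne j}(\lambda_i(S_w)-\zeta\lambda_j(S_w))$ is a polynomial in the entries of the tuple, and it is nonzero at $(I,\dots,I)$. So for almost every tuple, every elliptic word is irrationally elliptic. By Lemma 3.1, almost every tuple in $\mathcal U_{d,K}$ is good. The neighborhoods of good tuples therefore cover an open dense subset of $\mathcal U_{d,K}$ of full measure.

(3) Avila proved that every tuple in $\mathrm{SL}(2,\mathbb R)^K$ that is not uniformly hyperbolic is a limit of tuples with an elliptic product; see [13] and [2, Section 1]. For these tuples, uniform hyperbolicity is the same as $1$-domination. Dividing each matrix by the square root of its determinant, we see that $\mathcal U_{2,K}$ is dense among the tuples with positive determinants. Now apply (2). ∎

**Example 3.6.** For any $d\ge2$, choose normal matrices $S_1,S_2$ such that:

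- $S_1$ is $k$-elliptic for all positive $k\in\{d-1,d-3,\dots\}$, and $\|S_1\|<1$;
- $S_2$ is $k$-elliptic for all positive $k\in\{d-2,d-4,\dots\}$, and $|\lambda_{d-1}(S_2)\lambda_d(S_2)|<1<|\lambda_d(S_2)|$.

All pairs in a small neighborhood lie in $\mathcal U_{d,2}$ and have $m=d$. By Theorem 1.6(2), those outside a nowhere dense null set are chaotic. Yet $\|\wedge^2S_1\|<1$ and $\|\wedge^2S_2\|<1$. So every law shrinks all two-dimensional areas exponentially, and (1.2) fails throughout the neighborhood.

## 4. Exceptional systems

### 4.1. Two classes of planar systems

A system that preserves area has neither a contracting nor an expanding word. In the plane, its chaos is decided by the pointwise contraction property studied by Stanford and Urbano [12].

**Theorem 4.1.** *Let $d=2$ and $|\det S_l|=1$ for all $l$. Then (1.1) is chaotic if and only if for each $x\ne0$ there is a word $w$ with $\|S_wx\|<\|x\|$.*

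*Proof.* Necessity is clear. For sufficiency, compactness gives $\gamma\in(0,1)$ and a finite set $\Omega$ of words such that every $x$ satisfies $\|S_wx\|\le\gamma\|x\|$ for some $w\in\Omega$. Put $M=\max_{w\in\Omega}\|S_w\|$ and $C=1+M/(1-\gamma)$.

A product $S_u$ has singular values $a^{-1}$ and $a$, where $a=\|S_u\|\ge1$. Choose $w\in\Omega$ for the major axis of the image of the unit disc under $S_u$. Then
$$\|S_{uw}\|\le\gamma a+M/a\le\gamma a+M.$$
By iteration, every word can be extended to one whose product has norm at most $C$.

Given $\varepsilon>0$, choose $n$ with $\gamma^nC<\varepsilon/2$. Let $y_1,\dots,y_r$ be a $\delta$-net in the unit circle, where $\delta=\varepsilon/(2CM^n)$. Build a word in $r$ stages. At stage $j$, extend the current word to a word $u$ with $\|S_u\|\le C$. Then append a concatenation $w$ of $n$ members of $\Omega$ with $\|S_wS_uy_j\|\le\gamma^nC$. Since $\|S_{uw}\|\le CM^n$, we have $\|S_{uw}x\|<\varepsilon$ whenever $\|x-y_j\|\le\delta$. The final word is $\varepsilon$-sweeping.

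By Lemma 2.1, the proximal laws are residual. Let $\sigma$ be one of them, let $x\ne0$, and let $y$ be independent of $x$. Preservation of area gives
$$\|S_{\sigma|n}x\|\,\|S_{\sigma|n}y\|\ge\|x\wedge y\|>0.$$
The second factor has lower limit $0$, so the first is unbounded. Hence $\sigma$ is chaotic. ∎

**Theorem 4.2.** *Let $d=2$, and let $S_1$ be a rotation by an irrational multiple of $\pi$. Then (1.1) is chaotic if and only if some $S_j$ has $\|S_j\|>1$ and some nonorthogonal $S_l$ has $|\det S_l|\le1$.*

*Proof.* The norm condition is plainly necessary. Suppose that every nonorthogonal generator has determinant of modulus at least $\Delta>1$. Given $\sigma$, let $n_1<n_2<\cdots$ be the times at which such a generator is applied. The norm of a trajectory changes only at these times. If there are finitely many of them, $\sigma$ is not proximal. Otherwise $\|S_{\sigma|n_i}\|\ge\Delta^{i/2}$, and Lemma 2.2 again shows that $\sigma$ is not proximal. So the determinant condition is necessary too.

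Assume both conditions. If $|\det S_l|=1$, then $S_l$ shortens the vectors in an open set of directions, and every direction enters this set under a power of $S_1$. By Theorem 4.1, the pair $\{S_1,S_l\}$ has a chaotic law. By Theorem 1.4, the whole system is chaotic.

If $|\det S_l|<1$, we exchange directions as in [5, Example 1.1]. Let $R$ be a rotation taking the major axis of the image of the unit disc under $S_l$ to the direction most contracted by $S_l$. Then $\|S_lRS_l\|=|\det S_l|<1$. For another rotation $R'$, the matrix $R'S_j$ has the eigenvalue $\|S_j\|>1$. Approximating $R$ and $R'$ by powers of $S_1$, we obtain a contracting word and a word with an eigenvalue outside the closed unit disc. Theorem 1.5 applies with $p\le1$, since $S_1$ is irrationally $1$-elliptic and has no invariant line. ∎

**Example 4.3.** Let $S_1$ be an irrational rotation and $S_2=\operatorname{diag}(a,\frac12)$ with $a>0$. The system is chaotic exactly when $1<a\le2$.

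For $a\ge2$ we have $\check\rho=1$, and $b=0$ by (3.3) and Lemma 3.2(1). So when $\check\rho=1$ and there is no nonzero tame cone, chaos may occur ($a=2$) or fail ($a>2$).

For $a>2$, the system has an irrational rotation, a trajectory tending to $0$ and a trajectory tending to infinity, but no chaotic law. Theorem 1.3 of [8], as stated in the arXiv version, asserts that these three properties give a dense set of chaotic laws. This example contradicts that statement.

### 4.2. No finite test is exact for all systems

Conditions (1.2) and (1.3) make it natural to look for an exact test of the following kind: there exist finitely many words whose products satisfy one of countably many prescribed finite systems of polynomial equations and inequalities. Any such test defines a countable union of semialgebraic sets, hence an $F_\sigma$ set of tuples. The next result rules this out.

**Theorem 4.4.** *There is a continuous family $\mathcal S_\theta\in\mathrm{GL}(3,\mathbb R)^3$, $\theta\in\mathbb R$, such that each $\mathcal S_\theta$ has a contracting word, and $\mathcal S_\theta$ is chaotic if and only if $\theta\notin\pi\mathbb Q$. Consequently the chaotic triples do not form an $F_\sigma$ set.*

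*Proof.* Write $x=(z,t)\in\mathbb C\times\mathbb R$ and $\ell(x)=t-\operatorname{Re}(e^{-\mathrm i}z)$. Let $\mathcal S_\theta$ consist of the inverses of
$$T_1x=2(e^{\mathrm i\theta}z,t),\qquad T_2x=x+t\,(1,1),\qquad T_3x=\tfrac12x+\ell(x)\,(0,1).$$
These maps are invertible, and $\|T_1^{-1}\|=\frac12$. By Theorem 1.4, we only have to decide whether a nonzero tame cone exists.

Let $\theta\notin\pi\mathbb Q$, and suppose that a tame cone $Z$ contains $x=(z,t)\ne0$. If $t=0$, then $\ell(x)$ or $\ell(T_1x)$ is nonzero, so $T_3x$ or $T_3T_1x$ has nonzero last coordinate. We may therefore assume $t\ne0$. Since $2^{-n}T_2^nx\to t(1,1)$, we get $(1,1)\in Z$. Applying powers of $T_1$ and taking a limit, we get $q=(e^{\mathrm i},1)\in Z$. But $T_3^nq=2^{-n}q$, which contradicts tameness.

Now let $\theta\in\pi\mathbb Q$, and let $\Gamma$ be the finite group generated by $e^{\mathrm i\theta}$. Let $Y$ be the set of nonnegative combinations of $(0,1)$ and the vectors $(\zeta,1)$, $\zeta\in\Gamma$. This set is closed, and on it $|z|\le t$ and $\ell\ge0$. Hence $Y$ is invariant under $T_1,T_2,T_3$. Define
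$$\varphi(z,t)=\min_{\zeta\in\Gamma}\ell(\zeta z,t).$$
This function is positively homogeneous and superadditive. It is positive on the generators of $Y$, because $e^{\mathrm i}$ is not a root of unity. So there is $c>0$ with $c\|x\|\le\varphi(x)\le2\|x\|$ on $Y$. For $x\in Y$ we also have
$$\varphi(T_1x)=2\varphi(x),\qquad\varphi(T_2x)\ge\varphi(x),\qquad\varphi(T_3x)\ge\ell(x)\ge\varphi(x).$$
Therefore $\|x\|\le(2/c)\|S_w^{-1}x\|$ for all $x\in Y$ and all words $w$. Thus $Y\cup(-Y)$ is a nonzero tame cone.

The last assertion follows because the irrational numbers do not form an $F_\sigma$ set. ∎

## 5. Concluding remarks

For a linear inclusion of nonsingular matrices, one chaotic law forces a residual set of them. The exact substitute for the expanding word of [7] is the absence of nonzero tame cones. The contracting word is necessary unless $\check\rho=1$. Generically in $\mathcal F_d$, the two requirements become the eigenvalue inequality (1.3).

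Two points are not settled here. When $\check\rho=1$, sweeping is a direct finite-word reformulation of proximality, and we have explicit criteria only for nonnegative matrices and the planar classes of Section 4.1. Also, for fixed $K$ we have not proved that $\mathcal U_{d,K}$ is dense, beyond the case in Theorem 1.6(3). Its density would make (1.3) generic for every fixed $d$ and $K$.

## References

[1] H. Abels, G. A. Margulis and G. A. Soifer, Semigroups containing proximal linear maps, *Israel J. Math.* 91 (1995), 1–30.

[2] A. Avila, J. Bochi and J.-C. Yoccoz, Uniformly hyperbolic finite-valued $\mathrm{SL}(2,\mathbb R)$-cocycles, *Comment. Math. Helv.* 85 (2010), 813–884.

[3] Y. Benoist, Propriétés asymptotiques des groupes linéaires, *Geom. Funct. Anal.* 7 (1997), 1–47.

[4] J. Bochi and N. Gourmelon, Some characterizations of domination, *Math. Z.* 263 (2009), 221–231.

[5] J. Bochi and I. D. Morris, Continuity properties of the lower spectral radius, *Proc. London Math. Soc.* 110 (2015), 477–509.

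[6] C. Bonatti, L. J. Díaz and E. R. Pujals, A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources, *Ann. of Math.* 158 (2003), 355–418.

[7] X. Dai, T. Huang, Y. Huang and M. Xiao, Chaotic characteristics of discrete-time linear inclusion dynamical systems, arXiv:1307.3818 (2013).

[8] X. Dai, T. Huang, Y. Huang and M. Xiao, Chaotic characteristic of discrete-time linear inclusion dynamical systems, arXiv:1308.4274 (2013).

[9] N. A. Izobov, The measure of the solution set of a linear system with the largest lower exponent, *Differ. Uravn.* 24 (1988), 2168–2170.

[10] T.-Y. Li and J. A. Yorke, Period three implies chaos, *Amer. Math. Monthly* 82 (1975), 985–992.

[11] R. Shorten, F. Wirth, O. Mason, K. Wulff and C. King, Stability criteria for switched and hybrid systems, *SIAM Rev.* 49 (2007), 545–592.

[12] D. P. Stanford and J. M. Urbano, Some convergence properties of matrix sets, *SIAM J. Matrix Anal. Appl.* 15 (1994), 1132–1140.

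[13] J.-C. Yoccoz, Some questions and remarks about $\mathrm{SL}(2,\mathbb R)$ cocycles, in *Modern Dynamical Systems and Applications*, Cambridge University Press, 2004, 447–458.
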